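# Likelihood Ratios for the Order of Exponential Power Mixture Regression Models with a Common Error Law: A Phase Transition at Shape 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exponential power (EP) errors are used to make finite mixtures of linear regressions robust. We ask how much log-likelihood a superfluous component gains in such a model. We assume a compact parameter set, bounded covariates that do not concentrate near hyperplanes, and a scale and a shape $p\ge1$ shared by all components, either known or estimated. For $1\le p<3/2$, each superfluous component gains about $\log\log n$. For $p=3/2$, it gains about $\log\log\log n$. In both cases the successive gains, after an explicit centering, converge jointly to the largest points of a Poisson process with intensity $e^{-x}dx$. This gives the null limit law of the likelihood ratio between any two fixed orders. For $p>3/2$ with $p\ne2$, the gains are bounded in probability. We also locate the superfluous components when $p<3/2$, and we show that, when $p\le 3/2$, AIC selects the largest candidate order with probability tending to one.

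**Keywords:** finite mixture of linear regression models; exponential power distribution; likelihood ratio test; order selection; Poisson process

## 1. Introduction

Finite mixture of linear regression (FMLR) models are often fitted with Laplace errors [1] or, more generally, with EP errors. Ref. [2] selected the order and the variables of an EP mixture regression by penalized likelihood. Its theory assumes dominated third derivatives of the density, which rules out shapes below 2. Yet these are the shapes that provide robustness, and the shapes fitted to the baseball data in [2] are 1.05 and 1.49. This raises a basic question: does the singularity of the EP density at zero change what a superfluous component adds to the likelihood?

For smooth components and compact parameter sets, the gain is well understood. Refs. [3–5] obtained proper limit laws under Donsker conditions on the normalized scores. Ref. [6] showed, under smoothness conditions, that any divergent penalty of order $o(n)$ selects the order consistently.

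Several causes of divergence are also known. Ref. [7] discovered divergence for normal mixtures with unbounded means, and Refs. [8,9] developed the Gumbel limit for one against two components. Ref. [10] traced divergence in general to sequences of nearly orthogonal scores. Other irregular cases involve infinite Fisher information [11], a moving endpoint of the support [12], or a true mixing distribution with infinite support [13]. We know of no limit law that covers even one against two Laplace components on a compact set.

In this paper, we answer the question for FMLR models with a common EP error law of shape $p\ge1$, $p\ne2$, under the conditions of Section 2. The densities are positive and Lipschitz, the information is finite, and the parameter set is compact. Nevertheless, the likelihood ratio diverges exactly when $p\le3/2$. In that range we find its limit law, with explicit constants, for every true order, fitted order and number of covariates.

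Section 2 gives the model and the main theorems. Section 3 treats the choice of penalty, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Methodology

For $\eta=(\sigma,p)$, the EP density is
$$\phi_\eta(r)=\frac{p}{\Gamma(1/p)\,2^{1+1/p}\,\sigma}\exp\Big(-\frac12\Big|\frac r\sigma\Big|^p\Big).$$
Let $\mathcal G_m$ be the set of probability measures with at most $m$ atoms in $\mathcal B\subset\mathbb R^d$. For $G\in\mathcal G_m$ and $\eta\in\mathcal E$, the conditional density of $Y$ given $X\in\mathbb R^d$ is
$$f_{G,\eta}(y|x)=\int\phi_\eta(y-x^T\beta)\,dG(\beta).$$
The data are $n$ independent copies of $(X,Y)$ with conditional density $f_0=f_{G_0,\eta_0}$, where $G_0=\sum_{j=1}^{m_0}\pi_j\delta_{\beta_j}$. From now on, $(\sigma,p)$ denotes the true value $\eta_0$. Put
$$Q_n(G,\eta)=\sum_{i=1}^n\log f_{G,\eta}(Y_i|X_i),\qquad \hat Q_n(m)=\max_{\mathcal G_m\times\mathcal E}Q_n .$$
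We use the following conditions.

**(C1)** $X$ is bounded, and there are $C,\kappa>0$ such that $P(|X^Tb|\le t)\le Ct^\kappa$ for all $t>0$ and all unit vectors $b$.

**(C2)** $\mathcal B$ is compact, the $\beta_j$ are distinct interior points of $\mathcal B$, and every $\pi_j$ is positive.

**(C3)** $\mathcal E$ is a compact rectangle in $(0,\infty)\times[1,\infty)$ that contains $\eta_0$.

**Remark 1.** *Condition (C1) holds for location mixtures, where $X\equiv1$. It also holds for bounded covariates with a bounded joint density, with or without an added intercept. Either side of $\mathcal E$ may be a single point, so the scale and the shape may each be known or estimated.*

To define the centering, let
$$h_j(x)=\frac1{f_0(x^T\beta_j|x)},\qquad M_j(b)=E\big[h_j(X)\,|X^Tb|^{2p-1}XX^T\big],$$
$$I=\sum_{j=1}^{m_0}\int_{|b|=1}\frac{\sqrt{\det M_j(b)}}{\{b^TM_j(b)b\}^{d/2}}\,db .$$
The integral is taken with respect to surface measure, which is counting measure when $d=1$. Write $\log_k$ for the $k$-fold iterated logarithm, and set
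$$A_n=\begin{cases}\log_2n+\dfrac{d-1}2\log_3n+\log\dfrac{\sqrt{3-2p}\,(2p+1)^{d/2-1}\,I}{4\pi^{(d+1)/2}},&1\le p<3/2,\\[3mm] \log_3n+\dfrac d2\log_4n+\log\dfrac{2^{d-3}\,I}{\pi^{d/2}},&p=3/2.\end{cases}\tag{1}$$
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of unit rate.

**Theorem 1.** *Assume (C1)–(C3) and $1\le p\le3/2$. For every fixed $k\ge1$,*
$$\Big(\hat Q_n(m_0+i)-\hat Q_n(m_0+i-1)-A_n\Big)_{i=1}^k\xrightarrow{D}\big(-\log\Gamma_i\big)_{i=1}^k .$$
*In particular, $2\{\hat Q_n(m_0+k)-\hat Q_n(m_0)\}-2kA_n\xrightarrow{D}-2\log(\Gamma_1\cdots\Gamma_k)$.*

**Theorem 2.** *Assume (C1)–(C3) and $1\le p<3/2$. Fix $k\ge1$ and let $(\hat G,\hat\eta)$ maximize $Q_n$ over $\mathcal G_{m_0+k}\times\mathcal E$. With probability tending to one, $\hat G$ has $m_0+k$ atoms. Its $k$ lightest atoms, with weights $\hat w_i$ and distances $\hat d_i$ from $\{\beta_1,\dots,\beta_{m_0}\}$, can be labeled so that*
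$$\Big(-\frac{(2p+1)\log\hat d_i}{\log n},\ -\frac{2\log\hat w_i}{\log n}\Big)_{i=1}^k\xrightarrow{D}(U_i,\,1-U_i)_{i=1}^k,$$
*where the $U_i$ are independent and uniform on $(0,1)$.*

**Theorem 3.** *Assume (C1)–(C3), $p>3/2$ and $p\ne2$. Then $\hat Q_n(m)-\hat Q_n(m_0)=O_P(1)$ for every fixed $m\ge m_0$.*

**Remark 2.** *When $d=1$ we have $I=2m_0$, so $A_n$ depends only on $n$, $p$ and $m_0$. For $p<3/2$,*
$$A_n=\log\log n+\log\Big(\frac{m_0}{2\pi}\sqrt{\frac{3-2p}{2p+1}}\Big).$$
*For one against two Laplace components, $\hat Q_n(2)-\hat Q_n(1)-\log\log n+\log(2\pi\sqrt3)$ therefore has a standard Gumbel limit.*

**Remark 3.** *The threshold arises because the second derivative of the EP density is square integrable only for $p>3/2$. Below it, a light component placed close to a true one blunts the peak of the density, and placements at very different distances have nearly orthogonal scores. For $d=1$, the limiting score process is an integrated fractional Brownian motion of index $p-1/2$. This is a second-order analogue of the fractional Brownian limits known in estimation at a cusp [14]. At $p=3/2$, the process becomes the one in the Darling–Erdős theorem [15].*

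## 3. Choice of the Penalty

Fix a largest candidate order $\bar m>m_0$. Let $\hat m$ be the smallest maximizer of $\hat Q_n(m)-mc_n$ over $1\le m\le\bar m$, where $0\le c_n=o(n)$.

**Corollary 1.** *Assume (C1)–(C3).*

*(a) If $1\le p\le3/2$ and $c_n-A_n\to x\in[-\infty,\infty]$, then $\hat m-m_0\xrightarrow{D}\min(N,\bar m-m_0)$. Here $N$ is Poisson with mean $e^{-x}$, and $N=\infty$ if $x=-\infty$.*

*(b) If $p>3/2$, $p\ne2$ and $c_n\to\infty$, then $P(\hat m=m_0)\to1$.*

Thus, a BIC-type penalty, which is proportional to $\log n$, is consistent in all these cases. For $p\le3/2$, any bounded penalty, including AIC, selects $\bar m$ with probability tending to one. For smooth location mixtures, Ref. [16] showed that penalties of order $\log\log n$ are needed for almost sure consistency. For $p<3/2$, they are needed even for consistency in probability.

## 4. Discussion

For $p\le 3/2$, the singularity of the EP density at its center is enough to make the likelihood ratio diverge. Shrinking $\mathcal B$ or $\mathcal E$ does not help, because neither set enters the limit law.

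The results have three limitations.

- The Gaussian case $p=2$ is excluded from Theorem 3, because the heat equation invalidates Lemma A1 below. Shapes $p<1$ are not treated.
- Ref. [2] lets each component have its own scale and shape. That model contains ours, so under our conditions $\hat Q_n(m)$ is a lower bound for its maximized log-likelihood. We do not claim a limit law for it.
- The centerings involve iterated logarithms, and we make no claim about accuracy at moderate sample sizes.

## Appendix A

Throughout, (C1)–(C3) hold, $p\ne2$, and the number of atoms is bounded by a fixed $\bar m$. Let $P$ be the true law of $(X,Y)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. The positive constants $c$ and $C$ may change from line to line. So may the function $F=C(1+|y|)^C\exp(C|y|^{p-1})$, which has all moments under $P$.

Write $\phi=\phi_{\eta_0}$, with $\phi'(0)=0$, and $r_j=y-x^T\beta_j$. Offsets $b\neq0$ range over a fixed large ball. Fix $L$ so that $|x^Tb|$ and $|x^T\beta|$, $\beta\in\mathcal B$, are always at most $L/2-1$. Define
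$$R_{j,b}=\frac{\phi(r_j-x^Tb)-\phi(r_j)+x^Tb\,\phi'(r_j)}{f_0},\qquad u_{j,b}=\frac{R_{j,b}}{\|R_{j,b}\|}.$$
These functions have mean zero. Also $R_{j,b}\ne0$, since its numerator integrates against $r_j^2$ to $(x^Tb)^2$. Put
$$\omega(t)=\begin{cases}t^{p+1/2},&p<3/2,\\ t^2\sqrt{\log(e+1/t)},&p=3/2,\\ t^2,&p>3/2,\end{cases}\qquad \epsilon(b)=\frac{|b|^2}{\omega(|b|)},$$
$$\Psi_t(r)=|r-t|^p-|r|^p+pt\,\mathrm{sgn}(r)|r|^{p-1}.$$

Let $\mathcal H$ be the orthogonal sum of $m_0$ copies of $L^2(P_X\otimes dr)$. By (C1), the sets $\Omega_j=\{|r_j|<|r_{j'}|\text{ for all }j'\ne j\}$ partition the sample space up to a null set. We embed $L^2(P)$ isometrically in $\mathcal H$ by taking the $j$th coordinate of $u$ to be $u\sqrt{f_0}\,1_{\Omega_j}$, viewed as a function of $(x,r_j)$. Let $W$ be the isonormal Gaussian process on $\mathcal H$, and set $\zeta_j(b)=W(u_{j,b})$.

For $p\le3/2$ and $|b|<1$, we define a time $\tau(b)$ and a unit vector $\tilde u_{j,b}$ in the $j$th copy by
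$$\begin{aligned}p<3/2:&\quad\tau(b)=\log(1/|b|),&&\tilde u_{j,b}\propto-h_j^{1/2}\,\Psi_{x^Tb}(r),\\ p=3/2:&\quad\tau(b)=\log\log(1/|b|),&&\tilde u_{j,b}\propto-h_j^{1/2}(x^Tb)^2|r|^{-1/2}1\{|b|\le|r|\le1\},\end{aligned}$$
with positive constants of proportionality.

**Lemma A1.** *Let $\gamma_i$ be finitely many distinct points of $\mathcal B\setminus\{\beta_1,\dots,\beta_{m_0}\}$. Suppose that, for almost all $(x,y)$ with $|y|\le2L$,*
$$\sum_j\big\{\alpha_j\phi(r_j)-x^T\mu_j\phi'(r_j)+S_j(x)\phi''(r_j)+\pi_j\lambda^T\partial_\eta\phi(r_j)\big\}+\sum_ic_i\phi(y-x^T\gamma_i)=0,$$
*where the terms $S_j$ are absent if $p=1$. Then $\lambda$ and all $\alpha_j,\mu_j,S_j,c_i$ vanish.*

**Proof.** For almost every $x$, the centers $x^T\beta_j$ and $x^T\gamma_i$ are distinct. By analyticity, the identity extends to all large $y$.

Let $p>1$. After division by $\phi$, the functions $\phi,\phi',\phi'',\partial_\sigma\phi,\partial_p\phi$ grow like $1,r^{p-1},r^{2p-2},r^p,r^p\log r$. These orders are distinct because $p\ne2$. A translate of $\phi$ dominates those with smaller centers by a factor $\exp(cy^{p-1})$. Hence the coefficients vanish one center at a time, starting from the largest.

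Let $p=1$ and divide the identity by $\phi(y)$. Since all $\pi_j>0$, the terms of order $y\log y$, and then those of order $y$, give $\lambda=0$. The jumps at the centers then give $x^T\mu_j=0$, and the kinks give $\alpha_j=c_i=0$.

In both cases, $\mu_j=0$ by (C1). □

**Lemma A2.** *(a) We have $\|R_{j,b}\|\asymp\omega(|b|)$, $|R_{j,b}|\le F|b|$ and $|u_{j,b}|\le F|b|^{-1/2}$. If $|b-b'|\le t|b|$ with $t\le1/2$, then $\|u_{j,b}-u_{j,b'}\|\le Ct$ and $|u_{j,b}-u_{j,b'}|\le F|b|^{-1/2}t$.*

*(b) Let $p\le3/2$. Then $P(F|u_{j,b}|)\le C\epsilon(b)$ and $\|u_{j,b}1\{|y|>2L\}\|\le C\epsilon(b)$. For all $j'$ and $b'$, $\langle u_{j,b},u_{j',b'}\rangle\ge-C\epsilon(b)$. If $\tau(b)\ge1$, then $\epsilon(b)+\|u_{j,b}-\tilde u_{j,b}\|_{\mathcal H}\le Ce^{-c\tau(b)}$.*

*(c) Let $p>3/2$. Then $u_{j,b}$ is within distance $C|b|^c$ of the unit vector in the direction of $(x^Tb)^2\phi''(r_j)/f_0$.*

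**Proof.** With $c_0=\phi(0)/(2\sigma^p)$, the function $\phi(r)+c_0|r|^p$ has a locally Lipschitz derivative. Therefore
$$R_{j,b}=-c_0\Psi_{x^Tb}(r_j)1\{|r_j|\le L\}/f_0+O(F|b|^2),\tag{A1}$$
and the gradient of the remainder in $b$ is $O(F|b|)$. Convexity, together with Taylor's formula on $|r|>2|t|$, gives
$$0\le\Psi_t(r)\le Ct^2(|r|+|t|)^{p-2},\qquad|\partial_t\Psi_t(r)|\le C|t|(|r|+|t|)^{p-2}.\tag{A2}$$
Hence $|R_{j,b}|+|b||\nabla_bR_{j,b}|$ is at most $F|b|^{\min(p,2)}$ pointwise and at most $C\omega(|b|)$ in norm.

Let $p\le3/2$. On $|r_j|\le L$ we have $f_0^{-1/2}=h_j^{1/2}+O(|r_j|)$. If $p=3/2$, we also have $\Psi_t(r)=\frac38t^2|r|^{-1/2}+O(|t|^3|r|^{-3/2})$ for $|r|>2|t|$. By (A1) and (A2), up to an error $O(|b|^2)$ in $L^2(P_X\otimes dr)$, the function $R_{j,b}\sqrt{f_0}$ equals the expression defining $\tilde u_{j,b}$, multiplied by $c_0$ if $p<3/2$ and by $3c_0/8$ if $p=3/2$. That expression has norm of exact order $\omega(|b|)$ as $b\to0$.

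Outside $\Omega_j$ we have $|r_j|\ge\Delta/2$, where $\Delta=\min_{j'\ne j}|x^T(\beta_j-\beta_{j'})|$. In the two cases, the fraction of the squared norm lying outside $\Omega_j$ is at most
$$C\,E\min\{1,(|b|/\Delta)^{3-2p}\}\qquad\text{and}\qquad C\,E\log_+(2/\Delta)/\log(1/|b|).$$
Both are $O(e^{-c\tau(b)})$ by (C1). This proves the last claim of (b).

Let $p>3/2$. Then $R_{j,b}=(x^Tb)^2\int_0^1(1-s)\phi''(r_j-sx^Tb)\,ds/f_0$. Near zero, $|\phi''(r)|\le C(1+|r|^{p-2})$ and $|\phi'''(r)|\le C(1+|r|^{p-3})$. Splitting at $|r_j|=C|b|$ gives $\|\{\phi''(r_j-sx^Tb)-\phi''(r_j)\}/f_0\|\le C|b|^c$, which proves (c).

These expansions give $\|R_{j,b}\|\ge c\,\omega(|b|)$ for small $b$, and continuity gives it for the remaining $b$. Part (a) follows.

Finally, $\int_{-L}^L\Psi_t\le Ct^2$. For $p>1$ this follows from (A2), and for $p=1$ the function $\Psi_t$ is supported on $|r|\le|t|$. So (A1) gives the first two bounds in (b). Since $\Psi_t\ge0$, it also gives $(u_{j,b})_+\le F\epsilon(b)\le F$. The remaining bound follows from $\langle u,u'\rangle\ge-P(u_+|u'|)-P(|u|u'_+)$. □

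We now decompose a general mixture. Write $G=\sum_{i=1}^mw_i\delta_{\gamma_i}$, allowing zero weights. Assign $\gamma_i$ to a nearest true point $\beta_{j(i)}$, and put
$$b_i=\gamma_i-\beta_{j(i)},\qquad u_i=u_{j(i),b_i},\qquad a_i=w_i\|R_{j(i),b_i}\|,$$
with $a_i=0$ if $b_i=0$. Let $\alpha_j=\sum_{j(i)=j}w_i-\pi_j$, $\mu_j=\sum_{j(i)=j}w_ib_i$ and $\vartheta=(\alpha,\mu,\eta-\eta_0)$. Define
$$v_\vartheta=\frac1{f_0}\sum_j\big\{\alpha_j\phi(r_j)-x^T\mu_j\phi'(r_j)+\pi_j(\eta-\eta_0)^T\partial_\eta\phi(r_j)\big\},\qquad D=|\vartheta|+\sum_ia_i .$$
Then $|v_\vartheta|\le F|\vartheta|$, and
$$\frac{f_{G,\eta}}{f_0}-1=v_\vartheta+\sum_ia_iu_i+\rho,\qquad\rho=\frac{f_{G,\eta}-f_{G,\eta_0}-(\eta-\eta_0)^T\partial_\eta f_{G_0,\eta_0}}{f_0}.$$
The function $\partial_\eta\phi$ is locally Hölder of order $1/2$, and $\sum w_i|b_i|^{1/2}\le(\sum w_i|b_i|^2)^{1/4}\le CD^{1/4}$. Put $\delta_n=n^{-1/2}\log n$ and $y_n=(C_0\log n)^{1/p}$, with $C_0$ fixed. Taylor's formula in $\eta$ gives
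$$|\rho|\le CD^{5/4}\ \text{ on }|y|\le2L,\qquad|\rho|\le n^{o(1)}D^{5/4}\ \text{ on }|y|\le y_n\text{ if }D\le\delta_n.\tag{A3}$$
For the second bound, note that $F=n^{o(1)}$ on $|y|\le y_n$, and that a change of size $\delta_n$ in $\eta$ alters the densities there by a bounded factor.

The next lemma is a nonsmooth counterpart of the local geometry theorem in [17]. Let $H$ denote the Hellinger distance.

**Lemma A3.** *For all $\vartheta$, all $a_i\ge0$ and all offsets arising from nearest-point assignments,*
$$\Big\|\Big(v_\vartheta+\sum_ia_iu_i\Big)1\{|y|\le2L\}\Big\|\ge c\Big(|\vartheta|+\sum_ia_i\Big).\tag{A4}$$
*Moreover, $H(f_{G,\eta},f_0)\ge cD$.*

**Proof.** Suppose that the left side of (A4) tends to zero along a sequence with $|\vartheta|+\sum a_i=1$. We may assume that the assignments are constant and that $\vartheta$, $a_i$ and $b_i$ converge.

If $b_i$ has a nonzero limit, then $u_i$ converges in norm, and the limit of $\gamma_i$ is not a true point. If $b_i\to0$ and $p>3/2$, a subsequence of $u_i$ converges to a positive multiple of $(x^T\theta_i)^2\phi''(r_{j(i)})/f_0$ with $|\theta_i|=1$. If $b_i\to0$ and $p\le3/2$, then $u_i\to0$ weakly by Lemma A2(b).

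Apply Lemma A1 to the weak limit. Since the $a_i$ are nonnegative, we get $a_i\to0$ for atoms of the first two kinds, and then $\vartheta\to0$. For atoms of the third kind, Lemma A2(b) bounds the square of the left side of (A4) below by $\sum a_i^2-o(1)$. Their coefficients therefore also tend to zero, a contradiction.

On $|y|\le2L$, the ratio $f_{G,\eta}/f_0$ is bounded. Hence (A3) and (A4) give $H\ge cD$ for small $D$. As $D$ is bounded, it remains to show that $H\to0$ forces $D\to0$. By compactness, this reduces to identifiability. If $f_{G,\eta}=f_0$, the growth of $-\log f_0$ as $y\to\infty$ gives $\eta=\eta_0$, and Lemma A1 gives $G=G_0$. □

Put $\bar\vartheta=\sqrt n\,\vartheta$, $\bar a_i=\sqrt n\,a_i$, and
$$\bar g=v_{\bar\vartheta}+\sum_{|b_i|\ge n^{-1/2}}\bar a_iu_i,\qquad\mathcal L(\bar g)=W(\bar g)-\tfrac12\|\bar g\|^2 .$$
We use Dudley's entropy bound in the following form. Suppose that a centered Gaussian field has standard deviations $O(s)$, where $s\le1$, and that its index set is covered by $O(Nt^{-C})$ balls of $L^2$-radius $t$ for every $t<1$. Then the expected supremum of its modulus is at most $Cs\sqrt{\log(2N/s)}$. All fields are taken in their continuous versions.

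**Lemma A4.** *With probability tending to one, $Q_n(G,\eta)\ge Q_n(G_0,\eta_0)$ implies $D\le\delta_n$. For each $n$, the sample can be coupled with $W$ so that*
$$\sup_{D\le\delta_n}\big|Q_n(G,\eta)-Q_n(G_0,\eta_0)-\mathcal L(\bar g)\big|=o_P(1).$$

**Proof.** *Localization.* The densities are Lipschitz in their parameters with envelope $Ce^{-c|y|}$, so their Hellinger bracketing entropy is $O(\log(1/t))$. By Theorem 1 of [18], for $t\ge C\sqrt{\log n/n}$,
$$P\Big\{\sup_{H\ge t}Q_n(G,\eta)-Q_n(G_0,\eta_0)\ge-cnt^2\Big\}\le4e^{-cnt^2}.\tag{A5}$$
With Lemma A3, this proves the first claim.

*Quadratic expansion.* Let $\chi=1\{|y|\le y_n\}$. Choose $C_0$ so that every model with $D\le\delta_n$ gives mass at most $n^{-4}$ to $\{\chi=0\}$. Then $P\{(1-\chi)F\}=O(n^{-2})$, and $\chi=1$ on the whole sample with probability tending to one.

Let $\nu_n$ be the empirical process. Suppose that a class of functions has an $n^{-2}$-net of size $n^C$ in the supremum norm, and that its members have $L^2$-norm at most $s$ and modulus at most $B$. Bernstein's inequality and a union bound give
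$$\sup|\nu_n|=O_P\big(s\sqrt{\log n}+Bn^{-1/2}\log n+n^{-1}\big).\tag{A6}$$

Let $\psi=f_{G,\eta}/f_0-1$ and $g=\bar g/\sqrt n$, so that $P\psi=Pg=0$. By (A3), Lemma A2(a) and $\sum w_i|b_i|\le CD^{1/2}$,
$$\|g\|\le C\delta_n,\quad|\chi g|\le n^{-1/4+o(1)},\quad|\chi(\psi-g)|\le n^{-1/2+o(1)},\quad\|\chi(\psi-g)\|\le n^{-5/8+o(1)}.$$
Put $\Xi=\chi\{\log(1+\psi)-g\}=\chi\{\psi-g-\psi^2/2+O(|\psi|^3)\}$. It follows that, uniformly,
$$|\Xi|\le n^{-1/2+o(1)},\qquad\|\Xi\|\le n^{-5/8+o(1)},\qquad nP\Xi=-\tfrac12\|\bar g\|^2+o(1).$$
Once the assignment and the set of atoms omitted from $\bar g$ are fixed, $\Xi$ is Lipschitz in the parameters with constant $n^{o(1)}$. So (A6) gives $\sqrt n\sup|\nu_n\Xi|=o_P(1)$. Thus, uniformly,
$$Q_n(G,\eta)-Q_n(G_0,\eta_0)=\nu_n\bar g-\tfrac12\|\bar g\|^2+o_P(1).$$

*Coupling.* Choose a grid of $(\log n)^C$ offsets in $\{|b|\ge n^{-1/2}\}$ such that every such $b$ is within $|b|(\log n)^{-2}$ of a grid point. Apply (A6) to the differences $\chi(u_{j,b}-u_{j,b'})$, using Lemma A2(a), and apply Dudley's bound to $W$. Moving to the grid then changes both $\nu_nu_{j,b}$ and $W(u_{j,b})$ by $O_P\{(\log n)^{-3/2}\}$, uniformly.

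Add a basis of the functions $v_\vartheta$ to the grid functions. This gives $N\le(\log n)^C$ functions, each with third absolute moment at most $n^{1/4+o(1)}$. Yurinskii's theorem ([19], Chapter 10, Theorem 10) states the following. A sum of independent centered vectors in $\mathbb R^N$, whose third absolute moments sum to $s_3$, can be coupled within $3t$ of a Gaussian vector with the same covariance, except with probability $CB(1+|\log B|/N)$, where $B=s_3Nt^{-3}$. Here $s_3\le n^{-1/4+o(1)}$, and we take $t=(\log n)^{-2}$.

Since $|\bar\vartheta|+\sum\bar a_i\le\log n$, we obtain $\sup|\nu_n\bar g-W(\bar g)|=o_P(1)$. □

Now let $p\le3/2$ and $\xi_j(b)=W(\tilde u_{j,b})$. These fields are independent for different $j$. We use the coordinates $\tau=\tau(b)$ and $\theta=b/|b|$, identifying $\theta$ with $-\theta$ when $p=3/2$. Each $\xi_j$ is stationary in $\tau$ and Hölder continuous in $L^2$. For $p<3/2$, this follows from $\Psi_{st}(sr)=s^p\Psi_t(r)$ and (A2). For $p=3/2$, it follows from the form of the correlation,
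$$e^{-|\tau-\tau'|/2}\,\frac{E[h_j(X^T\theta)^2(X^T\theta')^2]}{\{E[h_j(X^T\theta)^4]\,E[h_j(X^T\theta')^4]\}^{1/2}},\tag{A7}$$
where $h_j$ stands for $h_j(X)$.

Let $t_n$ solve $\sqrt n\,\omega(t_n)=(\log n)^{10}$, and put $T=\lfloor\tau(t_n)\rfloor$ and $\ell=\lceil(\log T)^2\rceil$. Then
$$T\sim\frac{\log n}{2p+1}\quad(p<3/2),\qquad T\sim\log\log n\quad(p=3/2).$$
Call an offset *central* if $\ell\le\tau(b)\le T$.

Cut the slab $1\le\tau\le2$ into finitely many small Jordan pieces with nonempty interior, so that all correlations of each $\xi_j$ within a piece are at least $3/4$. Translate the pieces by integers in $\tau$. A *cell* $J$ consists of an index $j$ and a central piece. Put $V_J=\frac12(\sup_J\zeta_j)_+^2$. Let $V_1\ge V_2\ge\cdots$ be these values in decreasing order, and let $l_i$ be the left endpoint of the slab containing the $i$th cell.

**Lemma A5.** *Let $p\le3/2$.*

*(a) The expected supremum of $|\zeta_j|$ over a time interval in $[1,\infty)$ of length $q\ge2$ is at most $C\sqrt{\log q}$. Over offsets bounded away from zero, it is finite.*

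*(b) For large $n$, $\langle u_{j,b},u_{j,b'}\rangle\ge1/2$ within a cell. For central offsets with $|\tau(b)-\tau(b')|>3\ell$, $|\langle u_{j,b},u_{j',b'}\rangle|\le Ce^{-c\ell}$.*

*(c) For each $k$, $(V_i-A_n,\,l_i/T)_{i\le k}\xrightarrow{D}(-\log\Gamma_i,\,U_i)_{i\le k}$, where the $U_i$ are independent uniform variables, independent of the $\Gamma_i$.*

**Proof.** *Approximations.* The slab $l\le\tau\le l+1$ meets at most $Ce^l$ dyadic shells of offsets. Lemma A2 and Dudley's bound give $E\sup|\zeta_j-\xi_j|\le Ce^{-cl}$ on this slab. Dudley's bound for $\xi_j$, and for $\zeta_j$ away from zero, now proves (a).

On the same slab, put
$$\xi'_j(b)=W\big(\tilde u_{j,b}1\{|\tau(r)-l|\le\ell\}\big).$$
The discarded part of $\tilde u_{j,b}$ has norm at most $Ce^{-c\ell}$. This follows from (A2) if $p<3/2$, and by direct integration if $p=3/2$. The fields $\xi'$ on slabs whose indices differ by more than $2\ell$ use disjoint parts of the white noise, so they are independent. Together with Lemma A2(b), this proves (b).

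Since $e^{-c\ell}$ decays faster than any power of $T$, Dudley's bound and Markov's inequality show that $\zeta$, $\xi$ and $\xi'$ differ by at most $1/T$ on all cells, outside an event of probability $o(T^{-3})$. Such differences do not affect the tail estimates below.

*Tails.* We use two cases of Pickands' theorem for locally homogeneous fields ([20], Theorem 7.1). Consider a continuous centered Gaussian field of unit variance near a closed Jordan set $J\subset\mathbb R^d$, with correlation $\varrho<1$ at distinct points. Let $\Lambda$ be continuous and positive definite. If $1-\varrho(t,t+s)\sim\frac12s^T\Lambda(t)s$ uniformly in $t$ as $s\to0$, then, as $z\to\infty$,
$$P(\sup\nolimits_J>z)\sim(2\pi)^{-(d+1)/2}z^{d-1}e^{-z^2/2}\int_J\sqrt{\det\Lambda}.\tag{A8}$$
If instead $1-\varrho(t,t+s)\sim\frac12|s_1|+\frac12\tilde s^T\Lambda(t)\tilde s$, where $\tilde s=(s_2,\dots,s_d)$, then
$$P(\sup\nolimits_J>z)\sim\tfrac12(2\pi)^{-d/2}z^de^{-z^2/2}\int_J\sqrt{\det\Lambda}.\tag{A9}$$

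Let $p<3/2$, and write $\dot\Psi_t=\partial_t\Psi_t$. Translation and scaling give $\int(\dot\Psi_t-\dot\Psi_{t'})^2dr=c_1|t-t'|^{2p-1}$ with $0<c_1<\infty$. Since $\dot\Psi_0=0$, polarization and integration give $\int\Psi_t^2dr=c_1|t|^{2p+1}/(2p+1)$. Hence $b\mapsto h_j^{1/2}\Psi_{x^Tb}$ is continuously differentiable in $L^2$. With $M=M_j(b)$, its squared norm is $c_1b^TMb/(2p+1)$, the gradient of this squared norm is $c_1Mb$, and the Gram matrix of its partial derivatives is $c_1M$. After normalization,
$$\Lambda(b)=\frac{2p+1}{b^TMb}\Big\{M-\frac{2p+1}4\,\frac{Mbb^TM}{b^TMb}\Big\},\qquad\det\Lambda(b)=\frac{3-2p}4\,\frac{(2p+1)^d\det M}{(b^TMb)^d}.\tag{A10}$$
For $t\neq0$, the function $\Psi_t$ fails to be $C^2$ exactly at $0$ and $t$. So distinct offsets have correlation below one, and (A8) applies. The function $\sqrt{\det\Lambda}$ is homogeneous of degree $-d$, so its integral over a slab equals its integral over the unit sphere.

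Let $p=3/2$. By (A7), the expansion required for (A9) holds in local coordinates. The angular matrix is the matrix $\Lambda(\theta)$ of (A10), restricted to $\theta^\perp$. It is positive definite there, with determinant $4^{d-1}\det M/(\theta^TM\theta)^d$. By (C1), $(X^T\theta)^2$ and $(X^T\theta')^2$ are proportional only if $\theta'=\pm\theta$. So (A9) applies, and the identification of $\pm\theta$ halves the integral over the sphere.

In the two cases, the sum of $P(\sup_J\xi_j>z)$ over the cells of one slab is therefore asymptotic to
$$\tfrac12\sqrt{3-2p}\,(2p+1)^{d/2}I\,(2\pi)^{-(d+1)/2}z^{d-1}e^{-z^2/2}\qquad\text{and}\qquad2^{d-3}I\,(2\pi)^{-d/2}z^de^{-z^2/2}.$$
For $z^2=2(A_n+x)$, definition (1) makes each of these asymptotic to $e^{-x}/T$.

*Poisson limit.* If two cells with the same $j$ touch, apply the tail formula to each cell and to their union. It follows that both suprema exceed $z$ with probability $o(1/T)$. Up to translation, there are only finitely many such pairs.

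Between all other pairs of cells, the correlations are bounded by some $\varrho_0<1$, by compactness and the decay of correlations in $\tau$. Borell's inequality for $\xi_j(b)+\xi_{j'}(b')$ bounds the probability of a joint exceedance by
$$\exp\{-(2z-C)^2/(4+4\varrho_0)\}=T^{-2/(1+\varrho_0)+o(1)}.$$

Call two cells neighbors if their slab indices differ by at most $2\ell$. There are $O(T\ell)$ neighboring pairs, of which $O(T)$ touch. So the sum of the joint exceedance probabilities over distinct neighbors tends to zero, and so does the sum of the products of marginal probabilities over all neighbors. For indicators that are independent of their non-neighbors, a constant multiple of these two sums bounds the total variation distance between the count and a Poisson variable with the same mean ([21], Theorem 1).

Apply this bound to $\xi'$, counting the cells whose pair (slab index$/T$, $V_J-A_n$) lies in a given finite union of rectangles in $[0,1]\times(x,\infty]$. The means and the void probabilities converge to those of the Poisson process with intensity $dt\,e^{-x}dx$. Hence the point processes converge, which gives (c). □

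**Proof of Theorem 1.** Let $\mathcal T$ be the closed convex cone of vectors $(\alpha,\mu,\lambda)$ with $\sum\alpha_j=0$ and with $\lambda$ in the cone generated by $\mathcal E-\eta_0$. Put $S=\max_{\vartheta\in\mathcal T}\mathcal L(v_\vartheta)$, which is finite by (A4). By Lemmas A4 and A5(c), it suffices to prove that, for each $k\ge0$,
$$\sup\{\mathcal L(\bar g):G\in\mathcal G_{m_0+k},\ \eta\in\mathcal E,\ D\le\delta_n\}=S+V_1+\dots+V_k+o_P(1).\tag{A11}$$

*Step 1: sizes of the coefficients.* By Lemma A5(a), the supremum of $|\zeta_j(b)|$ over $|b|\ge n^{-1/2}$ is $O_P(\sqrt{\log T})$. By (A4), whenever $\mathcal L(\bar g)\ge0$, the coefficients of $\bar g$ are uniformly $O_P(\sqrt{\log T})$. The supremum in (A11) is nonnegative, so we may restrict attention to such $\bar g$.

Call an atom *negligible* if $\bar a_i\le C(\log n)^{-3}$. Deleting its term changes $\mathcal L$ by $o_P(1)$. Every atom with $\tau(b_i)>T+\ell$ is negligible, because $\bar a_i\le C\sqrt n\,\omega(|b_i|)$.

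*Step 2: the heavy atoms.* For each $j$, choose a heaviest atom assigned to $\beta_j$. Denote its weight by $w_j^*\ge c$ and its offset by $b_j^*$. A central atom satisfies
$$w_i\le C\bar a_i/\{\sqrt n\,\omega(|b_i|)\}\le C(\log n)^{-9}.$$
So the $m_0$ heavy atoms are not central, and at most $k$ atoms are central.

Suppose that exactly $k$ atoms are central. Then $w_j^*b_j^*=\mu_j-\sum w_ib_i$, where the sum runs over the central atoms assigned to $\beta_j$. The function $\omega$ is increasing, and satisfies $\omega(2t)\le C\omega(t)$ and $\omega(wt)\le Cw^{3/2}\omega(t)$ for $w\le1$. Therefore
$$\sqrt n\,\omega(|b_j^*|)\le C\sqrt n\,\omega(\delta_n)+C\sum w_i^{1/2}\bar a_i\le C(\log n)^{-3}.\tag{A12}$$
Thus, in this case, all heavy atoms are negligible.

*Step 3: the lower bound.* Take $\bar\vartheta$ attaining $S$. In each of the $k$ best cells, take a maximizer $b_i$ of $\zeta$, and put $\bar a_i=\sqrt{2V_i}$. These choices determine the weights $w_i$. Complete $G$ with $m_0$ heavy atoms given by
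$$w_j^*=\pi_j+\alpha_j-\sum_{j(i)=j}w_i,\qquad w_j^*b_j^*=\mu_j-\sum_{j(i)=j}w_ib_i .$$
With probability tending to one, this defines an admissible $(G,\eta)$ with $D\le\delta_n$. The heavy atoms are negligible by (A12). By Lemma A5(c), the chosen cells are more than $3\ell$ apart in time with probability tending to one. By Lemmas A2(b) and A5(b), all cross terms in $\|\bar g\|^2$ are then $o_P(1)$. This proves the lower bound in (A11).

*Step 4: the upper bound.* Write $\bar g=g'+g''$, where $g'$ collects the central atoms. Lemma A2(b) and Step 1 give, uniformly,
$$\mathcal L(\bar g)\le\mathcal L(g')+\mathcal L(g'')+o_P(1),\qquad\mathcal L(g')\le\sum_{\text{central}}\big\{\bar a_iW(u_i)-\tfrac12\bar a_i^2\big\}+o_P(1).\tag{A13}$$
Each term of the sum is at most the value $V_J$ of the cell containing the atom. There are three cases.

(i) *Fewer than $k$ atoms are central.* The non-negligible atoms in $g''$ are bounded away from zero or lie in two time intervals of length at most $\ell$. Lemma A5(a) and (A4) give $\mathcal L(g'')\le O_P(\log\ell)$. Hence $\mathcal L(\bar g)\le(k-1)V_1+O_P(\log\ell)$.

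(ii) *Exactly $k$ atoms are central, and two share a cell.* By (A12), $\mathcal L(g'')\le S+o_P(1)$. Let $a$ and $a'$ be the coefficients of the two atoms. If we retain their cross term, Lemma A5(b) bounds their joint contribution by
$$(a+a')\sqrt{2V_1}-\tfrac12(a^2+a'^2+aa')\le(a+a')\sqrt{2V_1}-\tfrac38(a+a')^2\le\tfrac43V_1 .$$
Hence $\mathcal L(\bar g)\le S+(k-\frac23)V_1+o_P(1)$.

(iii) *Exactly $k$ atoms are central, in distinct cells.* By (A12) and (A13), $\mathcal L(\bar g)\le S+V_1+\dots+V_k+o_P(1)$.

We have $V_i=(1+o_P(1))\log T$ for each $i$, and $\log\ell=o(\log T)$. So cases (i) and (ii) fall short of the lower bound by an amount tending to infinity in probability. This proves (A11). □

**Proof of Theorem 2.** By Lemma A4, the maximizer attains (A11) up to $o_P(1)$. It is therefore in case (iii) with probability tending to one, and the sum in (A13) is at least $V_1+\dots+V_k-o_P(1)$.

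The gap $V_k-V_{k+1}$ converges in distribution to a positive variable. Hence, with probability tending to one, the central atoms occupy the $k$ best cells, and we label them accordingly. Each term in (A13) is at least $V_k-o_P(1)$ and at most $\bar a_i\sqrt{2V_1}$. So $1\le\bar a_i\le\log n$ with probability tending to one.

The $m_0+k$ atoms are thus distinct and have positive weights, and the central ones are the lightest. Moreover, $-\log\hat d_i=l_i+O(1)$ and $\hat w_i\asymp\bar a_in^{-1/2}\hat d_i^{-(p+1/2)}$. The result follows from Lemma A5(c) and $T\sim\log n/(2p+1)$. □

**Proof of Theorem 3.** The approximating unit vectors in Lemma A2(c) lie in a fixed finite-dimensional space, so $W$ is almost surely bounded on them. On the shell $e^{-l-1}\le|b|\le e^{-l}$, Lemma A2 and Dudley's bound show that the remaining part of $\zeta_j$ has expected supremum at most $Ce^{-cl}$ in modulus. Hence
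$$Z=\sup_{j,b}|\zeta_j(b)|+\sup_{|\vartheta|\le1}|W(v_\vartheta)|<\infty\quad\text{almost surely}.$$
By (A4), $\mathcal L(\bar g)\le CZ^2$. Lemma A4 now gives $0\le\hat Q_n(m)-Q_n(G_0,\eta_0)=O_P(1)$ for every $m\ge m_0$. □

**Proof of Corollary 1.** If $m<m_0$, some $\beta_j$ has no atom assigned to it, so $D\ge\min_j\pi_j$. Lemma A3 and (A5) give $\hat Q_n(m_0)-\hat Q_n(m)\ge cn$ with probability tending to one. Since $c_n=o(n)$, it follows that $P(\hat m<m_0)\to0$.

Part (b) now follows from Theorem 3. In part (a) with finite $x$, Theorem 1 shows that the increments of the criterion beyond $m_0$ converge jointly to $-\log\Gamma_i-x$. These limits decrease in $i$ and are almost surely nonzero. The number of positive ones is $\#\{i:\Gamma_i<e^{-x}\}$, which is Poisson with mean $e^{-x}$. If $x=\pm\infty$, all these increments tend to $\mp\infty$ in probability. □
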